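# Backward inertia accelerates the projection method for strongly monotone quasi variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the inertial projection methods of Noor, Noor and Mohsen, the inertial step points backward. We determine the effect of this step on their heavy ball scheme, with constant inertia $\Theta$ and constant step size. The operator is strongly monotone and Lipschitz with condition number $\kappa$, and the projection onto the moving set is $\upsilon$-Lipschitz in the parameter. For $\kappa\ge16$ and $\upsilon<1/(\kappa+2)$, we prove global linear convergence with an explicit rate of order $(1-\upsilon^2(\kappa+2)^2)\kappa^{-3/2}$. The usual analysis needs $\upsilon\lesssim\kappa^{-2}$, and uniqueness can fail at $\upsilon=1/\kappa$. As $\kappa\to\infty$ with $\upsilon\kappa\to\gamma<1$, we find the exact leading term of the best worst-case rate for every fixed $\Theta\in[0,1)$, including the plain projection method. When $\Theta$ is also optimized, the order $\kappa^{-3/2}$ is best possible. We find its constant exactly for affine operators and within a factor of three for nonlinear ones. The acceleration is lost if the projection is replaced by a general monotone resolvent.

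**Keywords:** quasi-variational inequality; projection operator; inertial methods; negative momentum; worst-case rate

**Mathematics Subject Classification:** 49J40, 65K15, 90C33

## 1. Introduction

Variational inequalities go back to Stampacchia [2]. Bensoussan and Lions [3] allowed the constraint set to depend on the solution, which gives a quasi variational inequality. The standard setting for projection methods has a $\mu$-strongly monotone and $L$-Lipschitz operator $T$, together with a set $K(x)$ whose projection is $\upsilon$-Lipschitz in $x$. We write $\kappa=L/\mu$.

The classical convergence proof [4] adds $\upsilon$ to the contraction factor of a projected step. It requires
$$\upsilon<1-\sqrt{1-\kappa^{-2}}\approx\tfrac12\kappa^{-2},\tag{1.1}$$
and gains a digit of accuracy in about $\kappa^2$ steps at best. Inertial methods have been analyzed along the same lines [1, 5]. Nesterov and Scrimali [6] showed that the solution is unique in the much larger range $\upsilon<1/\kappa$, and reached that range with a two-level method. The bound $1/\kappa$ is sharp [7].

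The methods of Noor, Noor and Mohsen [1] have an unusual feature. Their inertial point is $x_n-\Theta_n(x_n-x_{n-1})$ with $\Theta_n\in[0,1]$, so the sign is opposite to that of Polyak's method [8]. Their convergence proof treats this term as a summable error. We ask whether it can be useful, and how much motion of the set it tolerates.

Without constraints, the same sign is known as negative momentum in game dynamics [9]. Zhang and Wang [10] found by linearization that its best local complexity is of order $\kappa^{3/2}$. Zhang, Bao, Lessard and Grosse [11] obtained the same order globally by solving semidefinite programs numerically. Shugart, Wang and Altschuler [12] recently proved stronger results for negative momentum in min-max problems, whose two-player structure is not available here. We know of no proof of acceleration for the projected iteration, even on a fixed convex set.

In this paper we study Algorithm 3.6 of [1] with constant parameters and prove the following.

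- For $\kappa\ge16$ and $\upsilon<1/(\kappa+2)$, the choice $\Theta=1-\kappa^{-1/2}$ gives global convergence at an explicit rate of order $(1-\upsilon^2(\kappa+2)^2)\kappa^{-3/2}$ (Theorem 4.2).
- As $\kappa\to\infty$ with $\upsilon\kappa\to\gamma<1$, a fixed $\Theta\in[0,1)$ multiplies the best worst-case speed of the projection method by exactly $(1+\Theta)/(1-\Theta)$. The plain method itself converges for every such $\gamma$, far beyond (1.1) (Theorems 4.3 and 4.4).
- In the same limit, no constant parameters do better than order $\kappa^{-3/2}$. We find the optimal constant for affine operators and arbitrary moving sets, and determine it within a factor of three for nonlinear operators (Theorem 4.4).

Other methods, such as the extragradient method [13] on a fixed set, have complexity of order $\kappa$. Our optimality statements concern the present iteration only. The proof uses the support functions of the sets $K(x)$. Monotonicity of the normal cone alone would not suffice (Proposition 3.2).

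## 2. Basic definitions and results

Let $H$ be a real Hilbert space and let $T,g:H\to H$. Let $K(u)\subset H$ be nonempty, closed and convex for each $u$. We write $\Pi_A$ for the projection onto $A$, $N_A$ for its normal cone, and $s_A(p)=\sup_{a\in A}\langle p,a\rangle$ for its support function.

The general quasi variational inequality asks for $u\in H$ with $g(u)\in K(u)$ and
$$\langle Tu,g(v)-g(u)\rangle\ge0\qquad\text{whenever } g(v)\in K(u).\tag{2.1}$$

**Assumption 2.1.** The map $g$ is bijective, and there are constants $0<\mu\le L$ and $\upsilon\ge0$ such that, for all $u,v,y\in H$:

i. $\langle Tu-Tv,g(u)-g(v)\rangle\ge\mu\|g(u)-g(v)\|^2$;

ii. $\|Tu-Tv\|\le L\|g(u)-g(v)\|$;

iii. $\|\Pi_{K(u)}y-\Pi_{K(v)}y\|\le\upsilon\|g(u)-g(v)\|$.

Put $x=g(u)$ and replace $T,K$ by $T\circ g^{-1},K\circ g^{-1}$. This reduces the problem to $g=I$, and all results below are stated in these variables. Problem (2.1) becomes
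$$x\in K(x),\qquad -Tx\in N_{K(x)}(x).\tag{2.2}$$

### Special cases

1. A fixed set $K$ has $\upsilon=0$, and (2.2) is then the classical variational inequality.
2. For $K(x)=m(x)+K$, one may take for $\upsilon$ the Lipschitz constant of $m$, since $I-\Pi_K$ is nonexpansive.

Our results allow the sets to change shape as well as position. The next lemma expresses condition iii through support functions. For compact sets, the Lipschitz constant of $s_A-s_B$ is the Demyanov distance, see [14].

**Lemma 2.1.** *Let $A,B$ be nonempty closed convex sets with $\|\Pi_Ay-\Pi_By\|\le e$ for all $y\in H$. Then $s_A$ and $s_B$ have the same domain, and $s_A-s_B$ is $e$-Lipschitz on it. If $a\in A$, $p\in N_A(a)$, $b\in B$ and $p'$ is in this domain, then*
$$\langle p-p',a-b\rangle\ge[s_A(p')-\langle p',a\rangle]-[s_B(p')-\langle p',b\rangle]-e\|p-p'\|.\tag{2.3}$$
*In particular, if $p'\in N_B(b)$, then*
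$$\langle p-p',a-b\rangle\ge-e\|p-p'\|.\tag{2.4}$$

*Proof.* The function
$$\varphi_A(y)=\sup_{a\in A}\{\langle y,a\rangle-\tfrac12\|a\|^2\}=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(y,A)^2$$
has gradient $\Pi_A$ [15, Chapter 12]. Hence $\varphi_A-\varphi_B$ is $e$-Lipschitz. As $t\to\infty$, $t^{-1}\varphi_A(tp)$ increases to $s_A(p)$. The functions $p\mapsto t^{-1}(\varphi_A-\varphi_B)(tp)$ are $e$-Lipschitz and tend to zero at $p=0$. This proves the first assertion. Consequently,
$$\langle p,a-b\rangle\ge s_A(p)-s_B(p)\ge s_A(p')-s_B(p')-e\|p-p'\|,$$
which is (2.3). Both brackets in (2.3) are nonnegative, and the second vanishes when $p'\in N_B(b)$. □

We recall the known uniqueness result, with a short proof.

**Lemma 2.2** [6, 7]**.** *If $\upsilon\kappa<1$, then (2.2) has exactly one solution $x^*$. Uniqueness can fail when $\upsilon\kappa=1$.*

*Proof.* Let $Rx$ solve the strongly monotone variational inequality on the fixed set $K(x)$. By (2.4),
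$$\mu\|Rx-Ry\|^2\le\upsilon\|x-y\|\,\|TRx-TRy\|.$$
Thus $R$ is $\upsilon\kappa$-Lipschitz, and the first claim follows from Banach's theorem.

For the second claim, let $T$ be $L$ times the rotation of $\mathbb R^2$ through $\arccos(1/\kappa)$. Fix a unit vector $e_1$ and put $K(x)=\{y:\langle y,Te_1\rangle=\mu\langle x,e_1\rangle\}$. Then $\upsilon=1/\kappa$, and every multiple of $e_1$ is a solution. □

## 3. Inertial projection methods

Fix $\Theta\in[0,1]$ and $\rho>0$.

**Algorithm 3.1.** Starting from $x_0,x_1\in H$, compute
$$\omega_n=x_n-\Theta(x_n-x_{n-1}),\qquad x_{n+1}=\Pi_{K(x_n)}[\omega_n-\rho Tx_n],\qquad n\ge1.$$

For affine $g$, this is Algorithm 3.6 of [1] with constant inertia. For nonlinear $g$, it is the version that averages the values $g(u_n)$ instead of the points $u_n$. The choice $\Theta=0$ gives the plain projection method.

Throughout, we write
$$\varepsilon=1-\Theta,\qquad h=\rho L,\qquad \sigma=\frac{\kappa\varepsilon h}{2(1+\Theta)^2},$$
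and
$$\Psi(\gamma,\sigma)=\max_{0\le c\le1}\{\gamma c+\sigma(1-c^2)\}=\begin{cases}\gamma,&2\sigma\le\gamma,\\[2pt] \sigma+\dfrac{\gamma^2}{4\sigma},&2\sigma>\gamma.\end{cases}$$

For $\upsilon\kappa<1$, the *worst-case factor* $r=r(\Theta,h,\kappa,\upsilon)$ is the supremum of $\limsup_n\|x_n-x^*\|^{1/n}$ over all Hilbert spaces, all data satisfying Assumption 2.1, and all starting points. Restricting the supremum to affine $T$ gives $r_{\rm aff}\le r$.

We first bound what the method can achieve. For $\upsilon=0$, the computation is the usual description of the stability region by ellipses, as in [10].

**Lemma 3.1.** *Let $\kappa\ge8$ and $\upsilon\kappa<1$. If $r_{\rm aff}<1$, then $h<2\varepsilon$ and*
$$1-r_{\rm aff}\le\frac{h}{(1+\Theta)\kappa}\Big[1-\Big(1-\frac7\kappa\Big)\Psi(\upsilon\kappa,\sigma)\Big].\tag{3.1}$$

*Proof.* For $T=LI$ and $K=H$, the characteristic polynomial is $\zeta^2-(\varepsilon-h)\zeta-\Theta$. Its value at $-1$ is $2\varepsilon-h$. If $h\ge2\varepsilon$, it therefore has a root $\zeta\le-1$. Hence $h<2\varepsilon$.

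Next regard $\mathbb C^2$ as a real Hilbert space. Let $c,s\ge0$ with $c^2+s^2=1$, let $k=\sqrt{1-\kappa^{-2}}$, and put
$$T=L(\kappa^{-1}I+kU),\qquad U=\begin{pmatrix}is&-c\\c&-is\end{pmatrix},\qquad K(x)=\{y:y^{(2)}=\upsilon x^{(1)}\}.$$
The matrix $U$ is skew-Hermitian and unitary, so Assumption 2.1 holds, and $x^*=0$. With $\Theta'=\Theta+hkc\upsilon$, the sequence $x_n=\zeta^n(1,\upsilon/\zeta)$ is an orbit whenever
$$\zeta-\Theta'/\zeta=\varepsilon-h/\kappa-ihks.$$

Let $\zeta=\varrho e^{i\phi}$ be a root of largest modulus. Then $\Theta'\le\varrho^2$ and $0<\varrho\le r_{\rm aff}<1$. Taking real and imaginary parts gives
$$(\varrho-\Theta'/\varrho)\cos\phi=\varepsilon-h/\kappa>0,\qquad(\varrho+\Theta'/\varrho)|\sin\phi|=hks.$$
We use the elementary inequalities
$$\varrho+\frac{\Theta'}\varrho\le1+\Theta',\qquad \varrho-\frac{\Theta'}\varrho\le1-\Theta'-(1+\Theta')(1-\varrho),\qquad\frac1{\cos\phi}\ge1+\frac{\sin^2\phi}2.$$
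They give
$$(1+\Theta)(1-\varrho)\le\frac h\kappa-hkc\upsilon-\Big(\varepsilon-\frac h\kappa\Big)\frac{h^2k^2s^2}{2(1+\Theta')^2}.$$
Here $\varepsilon-h/\kappa\ge\varepsilon(1-2/\kappa)$, $k\ge k^2\ge1-1/\kappa$, and $1+\Theta'\le(1+\Theta)(1+2/\kappa)$. Optimizing over $c$ proves (3.1). □

The next result shows that no proof of acceleration can treat the normal cone as an arbitrary monotone operator.

**Proposition 3.2.** *Let $\kappa\ge3$, and replace the projection in Algorithm 3.1 by a resolvent $(I+\rho G)^{-1}$. For any $\Theta\in[0,1]$ and $\rho>0$, there are a linear $T$ on $\mathbb C$ satisfying Assumption 2.1(i, ii), a skew linear $G$, and an orbit with $\limsup_n|x_n|^{1/n}\ge1-9\kappa^{-2}$.*

*Proof.* If $h\ge2$, take $T=LI$ and $G=0$, as above. If $h<9/\kappa$, take $T=\mu I$ and $G=0$. The characteristic polynomial is then nonpositive at $1-h/\kappa$, so it has a root at least this large.

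Suppose that $9/\kappa\le h<2$. Choose $\phi\in(0,\pi/2)$ with $\sin\phi=h/3$, and put
$$\zeta=e^{-i\phi},\qquad\rho G=-i\sin\phi,\qquad\rho T=\varepsilon(1-\zeta)+\Theta(\bar\zeta-\zeta)+i\zeta\sin\phi.$$
Then $|\rho T|\le3\sin\phi=h$ and $\operatorname{Re}\rho T\ge\sin^2\phi\ge h/\kappa$. The sequence $x_n=\zeta^n$ is an orbit. □

## 4. Convergence analysis

We first prove an estimate with a free parameter $\Lambda$. The remaining theorems follow by choosing this parameter.

**Theorem 4.1.** *Suppose that the following conditions hold.*

i. *Assumption 2.1 holds and $0\le\Theta<1$.*

ii. *Either* (a) *$\vartheta=1$ and $\lambda=h/\sqrt\varepsilon$, or* (b) *$T$ is affine, $\Theta\ge\frac12$, $h<2\varepsilon$, $\vartheta=1-\frac h{2\varepsilon}$ and $\lambda=h$. Put*
$$\eta=\frac{\lambda+\upsilon}{\vartheta\sqrt\varepsilon},\qquad\delta=2\upsilon+\frac{2h^2}\eta,$$
*and suppose that $\delta<1$.*

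iii. *A number $\Lambda>0$ satisfies $\Lambda h\ge\upsilon$ and*
$$\tau:=\frac{2h}\kappa-\Lambda h^2-\frac{\upsilon^2}{(1-\delta)\Lambda}>0.$$

iv. *With $\beta=11\tau/(\vartheta\varepsilon)$,*
$$\Lambda\big[(1+\Theta)^2-5\eta^2-\eta-3\upsilon-3\beta\big]\ge\varepsilon(1+\eta^2).\tag{4.1}$$

*Then (2.2) has a unique solution $x^*$, and the iterates of Algorithm 3.1 satisfy*
$$\|x_n-x^*\|^2\le C\Big(1+\frac\Lambda{\vartheta\varepsilon}\Big)\Big(1+\frac\tau{1+\Theta}\Big)^{-n}\big(\|x_0-x^*\|^2+\|x_1-x^*\|^2\big),$$
*where $C$ is an absolute constant.*

*Proof.* Condition iii implies $\upsilon\kappa<1$, so Lemma 2.2 applies. Translate so that $x^*=0$. Conditions ii–iv also give
$$\eta<1,\quad h\le\lambda\le\sqrt\varepsilon\,\eta,\quad\Lambda(1+\Theta)^2\ge\varepsilon,\quad\beta<2,\quad\tau<1,\quad\Lambda\tau\le1.\tag{4.2}$$
The last inequality follows from $\Lambda\tau\le2\Lambda h/\kappa-\Lambda^2h^2\le\kappa^{-2}$.

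Define
$$p_{n+1}=\omega_n-\rho Tx_n-x_{n+1}\in N_{K(x_n)}(x_{n+1}),\qquad p^*=-\rho T(0)\in N_{K(0)}(0),$$
$$q_n=p_n-p^*,\qquad t_n=\rho(Tx_n-T(0)),\qquad d_n=x_n-x_{n-1}.$$
Then
$$w_n:=\omega_n-x_{n+1}=t_n+q_{n+1}=-(d_{n+1}+\Theta d_n).\tag{4.3}$$
Write $X_n=\|x_n\|^2$, $Y_n=\|d_n\|^2$ and $Q_n=\|q_n\|^2$. For $n\ge2$, put
$$F_n=s_{K(x_{n-1})}(p^*)-\langle p^*,x_n\rangle\ge0.$$
By Lemma 2.1, $F_n$ is finite, and for $m,n\ge2$,
$$\langle q_n,x_n-x_m\rangle\ge F_n-F_m-\upsilon\|x_{n-1}-x_{m-1}\|\,\|q_n\|,\tag{4.4}$$
$$\langle q_n,x_n\rangle\ge F_n-\upsilon\|x_{n-1}\|\,\|q_n\|.\tag{4.5}$$

From now on, let $n\ge3$. For a real sequence $(y_j)$, write $\mathcal Ly=y_{n+1}-\varepsilon y_n-\Theta y_{n-1}$.

*Step 1: Consecutive differences.* Here we compare consecutive iterates, as in the off-by-one inequalities of [11, 16]. Put
$$M=\langle q_{n+1}-q_n,d_{n+1}\rangle,\qquad S^2=\varepsilon\|d_{n+1}-d_n\|^2+\Theta\|d_{n+1}-d_{n-1}\|^2.$$
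By (4.3),
$$q_{n+1}-q_n=-\varepsilon(d_{n+1}-d_n)-\Theta(d_{n+1}-d_{n-1})-(t_n-t_{n-1}).$$
Therefore $\|q_{n+1}-q_n\|\le S+h\|d_n\|$, and
$$2M+\mathcal LY+S^2=-2\langle t_n-t_{n-1},d_{n+1}\rangle.\tag{4.6}$$

In case (a), monotonicity of $T$ gives $\langle t_n-t_{n-1},d_n\rangle\ge0$. The right side of (4.6) is thus at most
$$2h\|d_n\|\,\|d_{n+1}-d_n\|\le2\lambda\|d_n\|S.$$
In this case we put $J_n=0$.

In case (b), split the linear part of $T$ into its symmetric part $T_s$ and its skew part $T_a$. Put $J_n=\rho\langle T_ad_{n-1},d_n\rangle$. Since $0\le T_s\le LI$,
$$-2\rho\langle T_sd_n,d_{n+1}\rangle\le\frac h2\|d_{n+1}-d_n\|^2\le\frac h{2\varepsilon}S^2.$$
The skew part contributes $-2J_{n+1}=-(J_{n+1}-J_n)-(J_{n+1}+J_n)$, and
$$|J_{n+1}+J_n|=\rho|\langle T_ad_n,d_{n+1}-d_{n-1}\rangle|\le2h\|d_n\|S.$$

Set $Z_n=\Theta Y_{n-1}+J_n$ and $D_n=Y_n+Z_n$. In both cases, we have shown that
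$$2M+D_{n+1}-D_n+\vartheta S^2\le2\lambda\|d_n\|S.\tag{4.7}$$
Maximizing over $S$ gives
$$2M+D_{n+1}-D_n\le\varepsilon\eta^2Y_n.\tag{4.8}$$

On the other hand, (2.4) gives $-M\le\upsilon\|d_n\|(S+h\|d_n\|)$. Insert this in (4.7), and use $2\upsilon h\le\frac12(\lambda+\upsilon)^2$ together with Young's inequality. We obtain
$$D_{n+1}-D_n+\frac\vartheta2S^2\le\frac{5(\lambda+\upsilon)^2}{2\vartheta}Y_n.$$
Hence
$$\|d_{n+1}-d_n\|^2\le5\eta^2Y_n-\frac2{\vartheta\varepsilon}(D_{n+1}-D_n).\tag{4.9}$$

*Step 2: Distance to the solution.* We have $\|\omega_n\|^2=\varepsilon X_n+\Theta X_{n-1}-\varepsilon\Theta Y_n$. Expanding $\|x_{n+1}+w_n\|^2$ and using (4.3) gives the identity
$$\mathcal LX=-2\langle t_n,x_n\rangle-2\langle q_{n+1},x_n\rangle+Y_{n+1}-\Theta Y_n.$$
Strong monotonicity gives $\langle t_n,x_n\rangle\ge(h/\kappa)X_n$. By (4.5), and by (4.4) with $m=n+1$,
$$\begin{aligned}-\langle q_{n+1},x_n\rangle&=-\langle q_{n+1},x_{n+1}\rangle+\langle q_n,d_{n+1}\rangle+M\\&\le-F_n+\upsilon\|x_n\|\|q_{n+1}\|+\upsilon\|d_n\|\|q_n\|+M.\end{aligned}$$
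Combining these with (4.8), we find
$$\begin{aligned}\mathcal LX+2F_n+Z_{n+1}-Z_n\le{}&-\frac{2h}\kappa X_n+\varepsilon(1+\eta^2)Y_n\\&+2\upsilon\|x_n\|\|q_{n+1}\|+2\upsilon\|d_n\|\|q_n\|.\end{aligned}\tag{4.10}$$
The coefficient of $Y_n$ is of order $\varepsilon=1-\Theta$. This is the gain from backward inertia.

*Step 3: Motion and reaction.* Note that $-w_n=\varepsilon(x_{n+1}-x_n)+\Theta(x_{n+1}-x_{n-1})$. Two applications of (4.4) give
$$-\langle q_{n+1},w_n\rangle\ge\mathcal LF-\upsilon\|q_{n+1}\|\big(\|d_n\|+\Theta\|d_{n-1}\|\big).$$
Since $\|w_n-q_{n+1}\|^2=\|t_n\|^2\le h^2X_n$, it follows that
$$\|w_n\|^2+(1-2\upsilon)Q_{n+1}+2\mathcal LF\le h^2X_n+\upsilon(Y_n+Y_{n-1}).$$
Also,
$$\|w_n\|^2=(1+\Theta)(Y_{n+1}+\Theta Y_n)-\Theta\|d_{n+1}-d_n\|^2.$$
Using (4.9), we obtain
$$\begin{aligned}(1+\Theta)(Y_{n+1}+\Theta Y_n)&+\frac{2\Theta}{\vartheta\varepsilon}(D_{n+1}-D_n)+(1-2\upsilon)Q_{n+1}+2\mathcal LF\\&\le h^2X_n+(5\eta^2+\upsilon)Y_n+\upsilon Y_{n-1}.\end{aligned}\tag{4.11}$$

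*Step 4: A Lyapunov function.* Young's inequality and $\upsilon\le\Lambda h$ give
$$2\upsilon\|x_n\|\|q_{n+1}\|\le\frac{\upsilon^2}{(1-\delta)\Lambda}X_n+(1-\delta)\Lambda Q_{n+1},$$
$$2\upsilon\|d_n\|\|q_n\|\le\Lambda\Big(\eta Y_n+\frac{h^2}\eta Q_n\Big).$$
Put
$$P_n=\Lambda(1+\Theta)Y_n+Z_n+\frac{2\Lambda\Theta}{\vartheta\varepsilon}D_n.$$
Add $\Lambda$ times (4.11) to (4.10), and use (4.1). The result is
$$\begin{aligned}(\mathcal LX+\tau X_n)&+2(\Lambda\mathcal LF+F_n)+\frac{\Lambda h^2}\eta(2Q_{n+1}-Q_n)\\&+\big[P_{n+1}-P_n+\Lambda(2\upsilon+3\beta)Y_n-\Lambda\upsilon Y_{n-1}\big]\le0.\end{aligned}\tag{4.12}$$

We claim that
$$0\le P_n\le\frac{11\Lambda}{\vartheta\varepsilon}(Y_n+Y_{n-1}).\tag{4.13}$$
In case (b), $|J_n|\le h\|d_n\|\|d_{n-1}\|\le\Theta Y_{n-1}+\frac12h^2Y_n$. So in both cases, (4.2) gives $Z_n\ge-\frac\varepsilon2Y_n$. Thus $D_n\ge0$, and the lower bound follows from $\Lambda(1+\Theta)\ge\varepsilon/2$. For the upper bound, use $Z_n,D_n\le\frac32(Y_n+Y_{n-1})$ and $\Lambda\ge\varepsilon/4$.

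Let $z=(1+\tau/(1+\Theta))^{-1}$. Then
$$z\ge\tfrac12,\qquad1-z\le\tau,\qquad\varepsilon+\frac\Theta z-z=\Big(\frac1z-1\Big)(z+\Theta)\le\tau.$$
Define
$$\begin{aligned}W_n={}&\Big(X_n+\frac\Theta zX_{n-1}\Big)+2\Lambda\Big(F_n+\frac\Theta zF_{n-1}\Big)+\frac{2\Lambda h^2}\eta Q_n\\&+\Big[P_n+\frac{\Lambda(\upsilon+\beta)}zY_{n-1}\Big].\end{aligned}$$
In $W_{n+1}-zW_n$, each of the four groups is at most the corresponding group in (4.12):

- The first uses $\varepsilon+\Theta/z-z\le\tau$.
- The second uses the same inequality and $\Lambda\tau\le1$.
- The third uses $2z\ge1$.
- The fourth uses $1/z\le2$ and $(1-z)P_n\le\Lambda\beta(Y_n+Y_{n-1})$, which follows from (4.13).

Hence $W_{n+1}\le zW_n$, and $X_n\le W_n\le z^{n-3}W_3$.

Finally, $0=\Pi_{K(0)}p^*$ gives $\|x_{j+1}\|\le\|\omega_j\|+(h+\upsilon)\|x_j\|$ for $j\ge1$. Together with (4.3) and (4.5), this bounds $X_j,Y_j,Q_j,F_j$ for $j=2,3$ by an absolute multiple of $X_0+X_1$. By (4.2) and (4.13), $W_3\le C(1+\Lambda/(\vartheta\varepsilon))(X_0+X_1)$. □

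The first consequence is a global accelerated rate with explicit parameters.

**Theorem 4.2.** *Suppose that the following conditions hold.*

i. *Assumption 2.1 holds with $\kappa\ge16$ and $\upsilon<1/(\kappa+2)$.*

ii. *$\Theta=1-\kappa^{-1/2}$ and $\rho=1/(3L\sqrt\kappa)$.*

*Then, for all starting points and with an absolute constant $C$,*
$$\|x_n-x^*\|^2\le C\Big(1+\frac{1-\upsilon^2(\kappa+2)^2}{6\kappa^{3/2}}\Big)^{-n}\big(\|x_0-x^*\|^2+\|x_1-x^*\|^2\big).$$

*Proof.* Apply case (a) of Theorem 4.1 with $\Lambda=3\varepsilon=1/(\kappa h)$. Then $\Lambda h\ge\upsilon$ and $\frac13\le\eta\le\frac13+\kappa^{-3/4}<\frac12$. Moreover,
$$\delta\le\frac2{\kappa+2}+\frac2{3\kappa}\le1-\frac{\kappa^2}{(\kappa+2)^2}.$$
Consequently,
$$\frac h\kappa\big(1-\upsilon^2(\kappa+2)^2\big)\le\tau\le\frac h\kappa,\qquad3\beta\le\frac{11}\kappa.$$
The bracket in (4.1) is at least
$$\frac{49}{16}-\frac54-\frac12-\frac3{16}-\frac{11}{16}=\frac7{16}.$$
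Since $3\cdot\frac7{16}>\frac54$, condition iv holds. □

For large $\kappa$, Theorem 4.1 matches Lemma 3.1 to leading order.

**Theorem 4.3.** *Let $\kappa\to\infty$, with $\Theta,h,\upsilon$ depending on $\kappa$. Suppose that the following conditions hold.*

i. *$\upsilon\kappa\to\gamma\in[0,1)$, $\sigma\to\sigma_0\in[0,\infty)$ and $\kappa^2\varepsilon\to\infty$.*

ii. *$h/\varepsilon\to0$.*

*If $\Psi(\gamma,\sigma_0)>1$, then $r\ge1$ for large $\kappa$. If $\Psi(\gamma,\sigma_0)<1$, then*
$$1-r=\big(1-\Psi(\gamma,\sigma_0)+o(1)\big)\frac h{(1+\Theta)\kappa}.\tag{4.14}$$
*The same conclusions hold for $r_{\rm aff}$, even when* ii *is weakened to $\limsup h/\varepsilon<2$.*

*Proof.* Lemma 3.1 gives the first assertion and the upper bounds for $1-r$ and $1-r_{\rm aff}$.

Suppose that $\Psi(\gamma,\sigma_0)<1$. Fix $\ell>\max\{\sigma_0,\gamma/2\}$ with $\ell+\gamma^2/(4\ell)<1$, and put $\Lambda=2\ell/(\kappa h)$. In case (a) of Theorem 4.1,
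$$\eta=\frac h\varepsilon+\frac\upsilon{\sqrt\varepsilon}\to0,\qquad\delta\le2\upsilon+2h\to0.$$
Therefore
$$\tau=\frac{2h}\kappa\Big(1-\ell-\frac{\gamma^2}{4\ell}+o(1)\Big),\qquad\beta\to0.\tag{4.15}$$
Eventually $\Lambda h\ge\upsilon$. Since $\Lambda(1+\Theta)^2/\varepsilon=\ell/\sigma$, inequality (4.1) also holds eventually. Theorem 4.1 then gives
$$1-r\ge(1+o(1))\frac\tau{2(1+\Theta)}.$$
Let $\ell$ decrease to $\max\{\sigma_0,\gamma/2\}$. Then $\ell+\gamma^2/(4\ell)$ tends to $\Psi(\gamma,\sigma_0)$, which proves (4.14).

For the last assertion, pass to a subsequence along which $\varepsilon$ converges. If the limit is positive, boundedness of $\sigma$ gives $h=O(1/\kappa)$, so ii holds. If the limit is zero, use case (b). There $\vartheta$ is bounded below and $\eta=(h+\upsilon)/(\vartheta\sqrt\varepsilon)\to0$, so the same argument applies. □

We can now optimize the parameters. For $0\le\gamma<1$, put
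$$\sigma_*=\frac{1+\sqrt{1+3\gamma^2}}6,\qquad c_*(\gamma)=4(1-2\sigma_*)\sqrt{\sigma_*}>0.$$

**Theorem 4.4.** *Let $\kappa\to\infty$ and $\upsilon\kappa\to\gamma\in[0,1)$.*

i. *For each fixed $\Theta\in[0,1)$,*
$$1-\inf_\rho r\sim\frac{1+\Theta}{1-\Theta}\cdot\frac{1-\gamma^2}{2\kappa^2}.$$
*The step $\rho=(1+\Theta)^2\mu/((1-\Theta)L^2)$ attains this rate asymptotically.*

ii. *For affine operators,*
$$1-\inf_{\Theta,\rho}r_{\rm aff}\sim c_*(\gamma)\,\kappa^{-3/2}.$$

iii. *For general operators,*
$$\tfrac13c_*(\gamma)-o(1)\le\kappa^{3/2}\Big(1-\inf_{\Theta,\rho}r\Big)\le c_*(\gamma)+o(1).$$

*Proof.* If $r_{\rm aff}<1$, then (3.1) and $\Psi\ge\sigma$ show that $\sigma\le1+o(1)$. The bracket in (3.1) is then $1-\Psi(\gamma,\sigma)+o(1)$, uniformly in the parameters.

For i, note that
$$\frac h{(1+\Theta)\kappa}=\frac{1+\Theta}{\varepsilon\kappa^2}\,2\sigma.$$
The function $2\sigma(1-\Psi(\gamma,\sigma))$ has maximum $(1-\gamma^2)/2$, attained at $\sigma=\frac12$. Lemma 3.1 gives the upper bound, and Theorem 4.3 shows that it is attained.

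For the upper bounds in ii and iii, the condition $h<2\varepsilon$ gives $h/(1+\Theta)\le2\sqrt{\sigma/\kappa}$. The function $2\sqrt\sigma\,(1-\Psi(\gamma,\sigma))$ increases for $\sigma\le\gamma/2$. Beyond that point, its derivative has the sign of $1-3\sigma+\gamma^2/(4\sigma)$. Its maximum is therefore attained at $\sigma_*>\gamma/2$ and equals $c_*(\gamma)$.

For the lower bound in ii, take $h=4\sqrt{\sigma_*/\kappa}$ and $\varepsilon=(1+a)h/2$, with $a>0$ small. Then $\sigma\to(1+a)\sigma_*$. Apply the affine part of Theorem 4.3 and let $a\to0$.

For the lower bound in iii, take
$$h=\tfrac43\sqrt{\sigma_*/\kappa},\qquad\varepsilon=\tfrac52h,\qquad\Lambda=\tfrac98h=\frac{2\sigma_*}{\kappa h}$$
in case (a) of Theorem 4.1. Then $\eta\to\frac25$, $\delta\to0$, and (4.15) holds with $\ell=\sigma_*$. Also $\Lambda h\ge\upsilon$ eventually. After division by $h$, the two sides of (4.1) tend to $3.15$ and $2.9$. The theorem therefore applies, and
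$$1-r\ge(1+o(1))\frac\tau4=\big(\tfrac13c_*(\gamma)+o(1)\big)\kappa^{-3/2}.\qquad\square$$

**(I.)** Take $\Theta=0$ and the classical step $\rho=\mu/L^2$. For every $\gamma<1$ and all sufficiently large $\kappa$, the plain projection method converges whenever $\upsilon\le\gamma/\kappa$. At $\upsilon=\gamma/\kappa$, its worst-case factor satisfies
$$r^2=1-\kappa^{-2}+\upsilon^2+o(\kappa^{-2}).$$
So, to leading order, the classical factor $\sqrt{1-\kappa^{-2}}$ and the constant $\upsilon$ add in squares. Adding them directly is what leads to the restriction (1.1).

**(II.)** Take $K(x)=K$. Theorem 4.2 shows that, for $\kappa\ge16$, projected negative momentum has global complexity $O(\kappa^{3/2})$ per digit on every closed convex set. For affine operators, the optimal worst-case factor is
$$1-\Big(\frac4{3\sqrt3}+o(1)\Big)\kappa^{-3/2}.$$

**Remark 4.1.** The limit $\kappa^{-3/2}$ applies only to constant inertia. On a fixed set, the sequence $\Theta_n=0,1,0,1,\dots$ turns the iteration into the extragradient method [13].

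## 5. Conclusions

For strongly monotone Lipschitz problems, the backward inertial step of [1] lowers the complexity exponent of the projection method from $2$ to $3/2$. No summability condition on the iterates is needed. For $\kappa\ge16$, the method converges when $\upsilon<1/(\kappa+2)$, which is almost the whole uniqueness range $\upsilon<1/\kappa$. In the regime of Theorem 4.3, linear operators and moving affine subspaces are the worst case to leading order.

Two questions remain open. We have not determined the optimal constant for nonlinear operators within the interval $[c_*(\gamma)/3,\,c_*(\gamma)]$. We also do not know whether, for a given finite $\kappa$, suitable constant parameters give convergence for every $\upsilon<1/\kappa$.
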